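# Short vs. Long Documents: How Many Words Identify a Mixture of Separated Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ distributions (topics) is observed through documents, each made of $n$ independent words from one hidden topic. In the worst case, $n=2k-1$ words are needed to identify the mixture. The paper determines the length needed when the topics are $\Delta$-separated in total variation or Hellinger distance. Over a vocabulary of $d$ words, its exact order is
$$\min\Big\{k,\ \frac d\Delta,\ \frac{\log k}{\Delta\log(1/\Delta)}\Big\}.$$
For $n\ge C\log k/\Delta$, we also show that $k^{O(\gamma)}$ documents suffice, up to a fixed polynomial factor, where $\gamma=\log k/(n\Delta^2)$. This exponent is optimal within a factor $\log^2\gamma$.

## 1. Introduction

Data often arrive in small groups whose members share a hidden source: the words of a document, the purchases of a customer, repeated measurements on a patient. Grouping makes it possible to learn a mixture without parametric assumptions on its components. The theory goes back at least to Teicher [15], who showed that $2k-1$ tosses per coin identify a mixture of $k$ coins. Rabani, Schulman and Swamy [13] obtained the same number for large vocabularies, and Vandermeulen and Scott [17] for arbitrary sample spaces.

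The number $2k-1$ is optimal, but the examples that require it crowd all the topics onto one line segment. If the topics are a distance $\Delta$ apart, then $O(\log k/\Delta^2)$ words reveal the topic of each document, and identifiability follows. Identifying a mixture does not, however, require classifying any document. Two questions arise:

- How long must the documents be for a separated mixture to be identifiable?
- How many documents are needed when they are too short to be classified?

We answer the first question up to absolute constants. The dependence on the separation is essentially $1/\Delta$ rather than $1/\Delta^2$, with no assumption on the weights, the likelihood ratios, or linear relations among the topics. We answer the second up to a logarithmic factor in the exponent, for $n\ge C\log k/\Delta$.

Section 2 describes the model and the earlier bounds. Section 3 states the results on identification, with an extension to symmetric tensors, and Section 4 states those on finite samples. The proofs are in Section 5. Sections 6 and 7 summarize the resulting regimes and what remains open.

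## 2. Separated mixtures

Sub-section 2.1 fixes notation and reviews earlier work. Sub-section 2.2 recalls the two elementary arguments that bracket the answer.

### 2.1 Motivation

A *topic* is a probability vector $p$ on $[d]=\{1,\dots,d\}$, and a *mixture* is a probability measure $\mu$ on the set of topics. A document of length $n$ has the law
$$M_n(\mu)=\int p^{\otimes n}\,d\mu(p).$$
We use the distances
$$\mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1,\qquad \rho(p,p')=\Big(\frac12\sum_y\frac{(p(y)-p'(y))^2}{p(y)+p'(y)}\Big)^{1/2},$$
where $0/0=0$. The Le Cam distance $\rho$ is within absolute constant factors of the Hellinger distance, and $\mathrm{TV}\le\rho\le1$. We write $W(\mu,\nu)$ for the transportation distance between mixtures with cost $\mathrm{TV}$. Throughout, $k,d\ge2$.

Let $\mathcal M(k,d,\Delta)$ be the class of mixtures of at most $k$ topics with pairwise total variation distances at least $\Delta$. Let $n^*(k,d,\Delta)$ be the least $n$ for which $M_n$ is injective on this class.

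Earlier work mostly shortens documents by algebraic assumptions. Three words suffice for linearly independent topics [1, 2, 17], and Vandermeulen and Saitenmacher [16] interpolate between $3$ and $2k-1$ using the Kruskal rank. Separation gives no such control, since three separated topics can be collinear.

Without algebraic assumptions, the algorithms in [13, 11, 8, 7] use about $2k$ words per document and a number of documents at least exponential in $k$. For example, Gordon, Mazaheri, Schulman and Rabani [8] use $w_{\min}^{-2}(1/\Delta)^{O(k)}$ documents for separated coins with smallest weight $w_{\min}$. Fan and Li [7] reach transportation error $\varepsilon$ without separation from $(k/\varepsilon)^{O(k)}$ documents of length $2k-1$, together with polynomially many short ones.

### 2.2 An example

Let $J=\min\{2k-1,\lfloor2/\Delta\rfloor\}$. For $0\le j\le J$, give the coin of bias $j/J$ the weight $2^{1-J}\binom Jj$. The even $j$ and the odd $j$ define two members of $\mathcal M(k,2,\Delta)$. A difference of order $J$ annihilates polynomials of lower degree, so these mixtures have the same $M_{J-1}$. Thus $n^*\ge J$.

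In the other direction, let $n$ be a large multiple of $\log k/\Delta^2$. Maximum likelihood then recognizes each topic with probability at least $3/4$. Its confusion matrix is diagonally dominant, so the tensors $p_j^{\otimes n}$ are linearly independent. It follows that $2n+2$ words identify the mixture (Lemma 5.4 below).

To our knowledge, these arguments and the bound $2k-1$ give the best dependence on $\Delta$ previously available for large vocabularies. Chebyshev polynomials turn $1/\Delta^2$ into $1/\Delta$ for separated points in a Euclidean unit ball. For topics this does not close the gap, because passing from total variation to a Euclidean norm can cost a power of $\min\{k,d\}$.

## 3. Identification

We treat topics in Sub-section 3.1, and matrices and tensors in Sub-section 3.2. Three remarks apply to this section and the next.

1. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Logarithms are natural.
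2. The upper bounds need separation only in $\rho$. The lower bounds use mixtures with equal weights that are separated in $\mathrm{TV}$. The results therefore hold for either distance.
3. The bounds that do not involve $d$ apply to $\mathrm{TV}$-separated distributions on any measurable space. One passes to a finite partition that preserves the pairwise distances.

### 3.1 Topics

**Theorem 3.1.** *Let $0<\Delta\le1$, and let $p_1,\dots,p_k$ be topics with $\rho(p_i,p_j)\ge\Delta$ for $i\ne j$. Put*
$$\ell=\lceil2/\Delta\rceil,\qquad r=\min\{d,\lceil\log k/\log\ell\rceil\}.$$

*(a) If $n\ge2(r+1)\ell$, the tensors $p_1^{\otimes n},\dots,p_k^{\otimes n}$ are linearly independent.*

*(b) Let $n\ge4(r+1)\ell+2$, and let $\mu$ be supported on $\{p_1,\dots,p_k\}$. If $\nu$ is any mixture with $M_n(\nu)=M_n(\mu)$, then $\nu=\mu$.*

The competitor $\nu$ need not be separated or finitely supported. Even so, the bound cannot be improved by restricting the competitors to the separated class.

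**Theorem 3.2.** *For $0<\Delta\le1/40$,*
$$n^*(k,d,\Delta)\sim\min\Big\{k,\ \frac d\Delta,\ \frac{\log k}{\Delta\log(1/\Delta)}\Big\}.\tag{3.1}$$

For example, let $\Delta=k^{-1/2}$. Both earlier arguments call for at least order $k$ words. The true order is $\sqrt k$, for every vocabulary size.

### 3.2 Matrices and tensors

The same proof applies when probability vectors are replaced by density matrices. The case of rank one concerns uniqueness of tensor decompositions.

**Theorem 3.3.** *Let $0<\Delta\le1$, $\ell=\lceil2/\Delta\rceil$ and $r=\lceil\log k/\log\ell\rceil$.*

*(a) Let $p_1,\dots,p_k$ be real positive semidefinite matrices of trace one whose differences have trace norm at least $2\Delta$. Then the $p_j^{\otimes n}$ are linearly independent for $n\ge2(r+1)\ell$.*

*(b) Let $x_1,\dots,x_k$ be real unit vectors with $1-(x_i\cdot x_j)^2\ge\Delta^2$ for $i\ne j$, and let $a_j\ne0$. If $n>8(r+1)\ell$, then $\sum_ja_jx_j^{\otimes n}$ has no other decomposition into at most $k$ terms of rank one.*

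*(c) If $1/k\le\Delta\le1/40$ and the dimension is unrestricted, the order in (b) is optimal up to a constant factor for families of at most $k$ vectors.*

## 4. Learning from finitely many documents

Sub-section 4.1 makes the linear independence quantitative. Sub-section 4.2 turns this into bounds on the number of documents.

### 4.1 Stability

**Theorem 4.1.** *Let $p_1,\dots,p_k$ be as in Theorem 3.1, and put $\Lambda=\log(7k)$. If $n\ge24\Lambda/\Delta$, then for all $a\in\mathbb R^k$,*
$$\Big\|\sum_ja_jp_j^{\otimes n}\Big\|_1\ge\exp\Big(-8\Lambda-\frac{64\Lambda^2}{n\Delta^2}\Big)\|a\|_1.$$

The size of the vocabulary does not appear in this estimate.

### 4.2 The number of documents

We say that $N$ documents *suffice for accuracy $\varepsilon$* if some estimator based on $N$ independent documents of length $n$ satisfies $W(\hat\mu,\mu)\le\varepsilon$ with probability at least $2/3$, for every $\mu\in\mathcal M(k,d,\Delta)$.

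**Theorem 4.2.** *Put $\gamma=\log k/(n\Delta^2)$.*

*(a) If $0<\varepsilon,\Delta\le1$ and $n\ge C\log k/\Delta$, then $(kd/(\varepsilon\Delta))^C\,k^{C\gamma}$ documents suffice for accuracy $\varepsilon$.*

*(b) If $1/k\le\Delta\le1/40$, $d\ge2\log k$, $n\ge\log k/\Delta$ and $\gamma\ge C$, then accuracy $\Delta/(3k)$ requires at least $k^{c\gamma/\log^2\gamma}$ documents.*

In particular, $\mathrm{poly}(d,1/\varepsilon)\,k^{O(1/\Delta)}$ documents of length $O(\log k/\Delta)$ suffice. Part (b) is an analogue of the lower bounds for Gaussian mixtures in [14, 12].

## 5. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 5.1 Theorem 3.1

The proof compares two estimates for the dimension of the space of polynomials of a given degree, restricted to the topics. A linear dependence among separated topics forces this dimension to triple whenever the degree increases by $\ell$. Macaulay's theorem forbids such growth beyond degree $r\ell$. Hilbert functions have been used for tensor identifiability before [3]. The new step is to connect their growth with statistical distance.

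Let $D_y=\mathrm{diag}(\sqrt{p_1(y)},\dots,\sqrt{p_k(y)})$. Since $\sum_yD_y^2=I$, the map
$$A:\mathbb R^k\to(\mathbb R^k)^d,\qquad Av=(D_yv)_{y\in[d]},$$
is an isometry. Call a symmetric operator on $(\mathbb R^k)^d$ *admissible* if it is block diagonal with respect to $y$.

**Lemma 5.1.** *Let $K$ be a symmetric $k\times k$ matrix, $\tilde K$ an admissible operator, and $S$ a diagonal matrix of signs. Then*
$$\|AK-\tilde KA\|_F^2\ge\Delta^2\sum_{i\ne j}K_{ij}^2\ge\frac{\Delta^2}2\big(\operatorname{tr}K^2-\operatorname{tr}(SKSK)\big).\tag{5.1}$$

*Proof.* Write $\tilde K=\bigoplus_yK_y$ and $\Gamma_y=D_yK-K_yD_y$. Since $K$ and $K_y$ are symmetric,
$$\sqrt{p_i(y)}\,\Gamma_y(i,j)-\sqrt{p_j(y)}\,\Gamma_y(j,i)=(p_i(y)-p_j(y))K_{ij}.$$
By the Cauchy–Schwarz inequality,
$$K_{ij}^2\,\frac{(p_i(y)-p_j(y))^2}{p_i(y)+p_j(y)}\le\Gamma_y(i,j)^2+\Gamma_y(j,i)^2.$$
Summing over $i,j,y$ gives $\sum_{i,j}K_{ij}^2\rho(p_i,p_j)^2\le\sum_y\|\Gamma_y\|_F^2$, and hence the first inequality. The second follows from
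$$\operatorname{tr}K^2-\operatorname{tr}(SKSK)=2\sum_{S_{ii}\ne S_{jj}}K_{ij}^2.\qquad\square$$

Suppose now that $\sum_ja_jp_j^{\otimes n}=0$ with $a\ne0$. Let $S$ carry the signs of the $a_j$, with sign $+1$ for zero. Define
$$V_m=\Big\{\big(\sqrt{|a_j|}\,f(p_j)\big)_{j\le k}:\ f\text{ a polynomial of degree at most }m\Big\},\qquad h(m)=\dim V_m.$$
The spaces $V_m$ are nested, and $1\le h(m)\le k$. Since the coordinates of a topic sum to one, $f$ may be taken homogeneous of degree $m$. Likewise, on topics every polynomial of degree at most $n$ is a linear functional of $p^{\otimes n}$. Therefore
$$\langle u,Sv\rangle=0\qquad\text{for }u,v\in V_m,\ 2m\le n.\tag{5.2}$$

**Lemma 5.2.** *If $b\ge0$ is an integer and $2(b+\ell)\le n$, then $h(b+\ell)\ge3h(b)$.*

*Proof.* Put $\tilde V_m=\bigoplus_yD_yV_m$. Multiplication by $p(y)$ raises the degree by at most one, so
$$AV_m\subset\tilde V_m,\qquad A^T\tilde V_m\subset V_{m+1}.\tag{5.3}$$
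Let $\Pi_m$ and $\tilde\Pi_m$ be the orthogonal projections onto $V_m$ and $\tilde V_m$. The latter is admissible.

By (5.3), the operator $A\Pi_m-\tilde\Pi_mA$ vanishes on $V_m$ and on $V_{m+1}^\perp$. On $V_{m+1}\ominus V_m$ it equals the contraction $-\tilde\Pi_mA$. (This is a form of the Christoffel–Darboux identity.)

Take
$$K=\sum_{m=b}^{b+\ell-1}\Pi_m,\qquad \tilde K=\sum_{m=b}^{b+\ell-1}\tilde\Pi_m.$$
The spaces $V_{m+1}\ominus V_m$ are mutually orthogonal, so
$$\|AK-\tilde KA\|_F^2\le h(b+\ell)-h(b).$$
On $V_b$ the matrix $K$ acts as multiplication by $\ell$, so $\operatorname{tr}K^2\ge\ell^2h(b)$. By (5.2), $KSK=0$. Lemma 5.1 now gives
$$h(b+\ell)-h(b)\ge\tfrac12\Delta^2\ell^2h(b)\ge2h(b).\qquad\square$$

We turn to the upper estimate. For $m\ge1$, every positive integer $h$ has a unique expansion
$$h=\sum_{i=i_0}^m\binom{c_i}i,\qquad c_m>\dots>c_{i_0}\ge i_0\ge1.$$
Put $h^+=\sum_i\binom{c_i}{i+1}$. Macaulay's theorem [5, Theorem 4.2.10] states that the Hilbert function of a polynomial ring modulo a homogeneous ideal satisfies
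$$h(m+1)\le h(m)+h(m)^+,\qquad m\ge1,$$
with $h(m)$ expanded at level $m$. Our function $h$ is of this kind: take the ideal generated by the forms vanishing at those $p_j$ with $a_j\ne0$. We need the following known consequence (cf. [4]).

**Lemma 5.3.** *For integers $m,r\ge1$ and $1\le h<\binom{m+r}m$, we have $(m+1)h^+\le rh$.*

*Proof.* We use induction on $m$. Put $r'=c_m-m+1\le r$ and $g=h-\binom{c_m}m$. If $g=0$, as is always the case for $m=1$, then $(m+1)h^+=(r'-1)h$.

Otherwise the remaining terms are the expansion of $g$ at level $m-1$, and
$$g\le\sum_{i=1}^{m-1}\binom{c_m-m+i}i<\binom{c_m}{m-1}=\binom{m-1+r'}{m-1}.$$
By induction, $mg^+\le r'g$. Hence also $g^+\le\frac{r'}m\binom{c_m}{m-1}=\binom{c_m}m$. Therefore
$$(m+1)h^+=(r'-1)\binom{c_m}m+mg^++g^+\le r'h.\qquad\square$$

*Proof of part (a).* Let $b=r\ell$ and $m\ge b$. We claim that $h(m)<\binom{m+r}m$. If $r=d$, this follows from $h(m)\le\binom{m+d-1}m$. Otherwise,
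$$h(m)\le k\le\ell^r<(1+m/r)^r\le\binom{m+r}r.$$
Macaulay's theorem and Lemma 5.3 give $h(m+1)\le(1+1/\ell)h(m)$. Thus $h(b+\ell)\le e\,h(b)$, contradicting Lemma 5.2. $\square$

Part (b) is the case $\eta=0$ of the next lemma, with $m=2(r+1)\ell$. The lemma uses the classical device of a nonnegative polynomial that vanishes on the atoms (see, e.g., [18]).

**Lemma 5.4.** *Let $m\ge1$, and suppose that*
$$\|a\|_1\le B\Big\|\sum_ja_jp_j^{\otimes m}\Big\|_1\qquad\text{for all }a\in\mathbb R^k.\tag{5.4}$$
*Let $\mu$ be supported on $\{p_j\}$, let $\nu$ be any mixture, and put $\eta=\|M_{2m+2}(\mu)-M_{2m+2}(\nu)\|_1$. Then*
$$W(\mu,\nu)\le8mkB^2\sqrt{d\eta}.$$

*Proof.* Note that $B\ge1$. By the Hahn–Banach theorem, there are $F_j:[d]^m\to[-B,B]$ such that $f_j(p)=\langle F_j,p^{\otimes m}\rangle$ satisfies $f_j(p_i)=\delta_{ij}$. The polynomial
$$g(p)=4\Big(1-\sum_jf_j(p)\Big)^2+kd\sum_jf_j(p)^2|p-p_j|^2$$
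vanishes at every $p_i$.

Let $\delta(p)=\min_j\mathrm{TV}(p,p_j)$. We claim that $g\ge\delta^2$. This is clear if $|1-\sum_jf_j(p)|\ge1/2$. Otherwise $\sum_jf_j(p)^2\ge1/(4k)$, and $|p-p_j|^2\ge4\delta(p)^2/d$ for every $j$.

For independent words $Y,Y'$ drawn from $p$, we have $|p-p_j|^2=\mathbb E\langle e_Y-p_j,e_{Y'}-p_j\rangle$, and the integrand is at most $2$ in absolute value. Using disjoint words for the different factors, we obtain $g(p)=\langle F,p^{\otimes(2m+2)}\rangle$ with
$$\|F\|_\infty\le4(1+kB)^2+2dk^2B^2\le10dk^2B^2.$$
Since $\int g\,d\mu=0$, it follows that $\xi:=\int\delta\,d\nu\le kB\sqrt{10d\eta}$.

Move each topic of $\nu$ to a nearest $p_j$, and call the resulting mixture $\nu'$. Then $W(\nu,\nu')\le\xi$ and $\|M_m(\nu)-M_m(\nu')\|_1\le2m\xi$. Applying (5.4) to the difference of the weights gives $W(\nu',\mu)\le B(\eta+2m\xi)/2$. Adding the two estimates and using $\eta\le2$ proves the lemma. $\square$

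### 5.2 Theorem 3.2

Any $k$ distinct topics have linearly independent tensor powers of order $k-1$, since a product of $k-1$ affine functions isolates each of them. Lemma 5.4 and Theorem 3.1 therefore give
$$n^*\le\min\{2k,\ 4(r+1)\ell+2\}.$$
If $k\ge\ell$, this is the upper bound in (3.1). If $k<\ell$, then $k/\log k\lesssim\ell/\log\ell$, so the right side of (3.1) is of order $k$, and the bound again follows.

All our lower bounds come from one construction. Matching moments with equal weights by the Borsuk–Ulam theorem is an idea of Qiao et al. [12], who build on Hardt and Price [9].

**Lemma 5.5.** *Let $q\ge1$ be an integer and $L\ge2$ a real number, with $2q\le d$, $L^q\le k$ and $20\Delta L\le1$. There are $\mu,\mu'\in\mathcal M(k,d,\Delta)$, with equal weights and $W(\mu,\mu')\ge\Delta/k$, such that:*

*(i) $M_n(\mu)=M_n(\mu')$ if $n\le qL/7$;*

*(ii) $\|M_n(\mu)-M_n(\mu')\|_1\le3\cdot2^{-qL/7}$ if $n\Delta^2L\le2^{-15}q$.*

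*Proof.* For $x\in[-1,1]^q$, let $p_x$ assign the probabilities $(1\pm x_i)/(2q)$ to $2q$ of the words. Then $\mathrm{TV}(p_x,p_{x'})=\|x-x'\|_1/(2q)$.

Put $t=\lfloor qL/7\rfloor$, $J=\binom{t+q}q$ and $\beta=3/(2L)$. The binomial theorem gives $J\beta^q(1-\beta)^t\le1$. Convexity gives $-\log(1-\beta)\le(\log16)/L$. Hence
$$J\le L^q\big(\tfrac23\cdot16^{1/7}\big)^q\le L^q.$$

Consider a maximal subset of $[-17\Delta L,17\Delta L]^q$ with pairwise $\ell^1$ distances at least $6q\Delta$. The balls of that radius about its points cover the cube, and each has volume $(12q\Delta)^q/q!\le(34\Delta)^q$. The subset thus has at least $L^q$ points. Choose $z_1,\dots,z_J$ among them.

For $\theta\in\mathbb R^J$ with $\|\theta\|_\infty=1$, let $\sigma_\theta$ be the uniform measure on the points $z_j+2\Delta\theta_j(1,\dots,1)$. Their coordinates are at most $R=20\Delta L\le1$ in absolute value. The corresponding topics are $\Delta$-separated, because the $p_{z_j}$ are $3\Delta$-separated and each has moved by at most $\Delta$.

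There are $J-1$ nonconstant monomials of degree at most $t$. By the Borsuk–Ulam theorem, for some $\theta$ the measure $\sigma=\sigma_\theta-\sigma_{-\theta}$ annihilates all polynomials of degree at most $t$. Let $\mu,\mu'$ be the images of $\sigma_\theta,\sigma_{-\theta}$ under $x\mapsto p_x$. This gives (i). A topic of $\mu$ with $|\theta_j|=1$ is at distance at least $\Delta$ from every topic of $\mu'$, so $W(\mu,\mu')\ge\Delta/J\ge\Delta/k$.

For (ii), note that $2q\langle p_x,p_{x'}\rangle=1+x\cdot x'/q$. By Cauchy–Schwarz,
$$\|M_n(\mu)-M_n(\mu')\|_1^2\le\iint\Big(1+\frac{x\cdot x'}q\Big)^nd\sigma(x)\,d\sigma(x')\le4\sum_{m>t}\Big(\frac{enR^2}m\Big)^m.$$
Here we expanded the power and used that the terms with $m\le t$ vanish. For $m>t$ we have $m>qL/7$, so $enR^2/m\le2800e\cdot2^{-15}<1/4$. Summing the geometric series gives (ii). $\square$

To finish the proof of Theorem 3.2, take
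$$L=\min\{k,1/(20\Delta)\},\qquad q=\min\{\lfloor d/2\rfloor,\lfloor\log k/\log L\rfloor\}.$$
By (i), $n^*>qL/7$. If $L=k$, then $qL=k$. Otherwise $qL\gtrsim\Delta^{-1}\min\{d,\log k/\log(1/\Delta)\}$. $\square$

### 5.3 Theorem 3.3

For (a), let the matrices be $d\times d$. We repeat the proof of Theorem 3.1(a), using polynomials in the matrix entries and the isometry
$$A:\mathbb R^k\to(\mathbb R^{d\times d})^k,\qquad Av=(v_j\sqrt{p_j})_{j\le k}.$$
Let $L_H$ denote left multiplication of all $k$ blocks by a matrix $H$. Call a symmetric operator admissible if it commutes with every $L_H$.

Put $\tilde V_m=\operatorname{span}\{L_HAv:v\in V_m,\ H\in\mathbb R^{d\times d}\}$. This space is invariant under each $L_H$ and its transpose, so the projection onto it is admissible. Since $(A^TL_HAv)_j=v_j\operatorname{tr}(Hp_j)$, the inclusions (5.3) hold.

It remains to check (5.1). Let $\Gamma=AK-\tilde KA$, and let $\Gamma_{ij}$ be the $i$-th block of $\Gamma e_j$. For symmetric $H$ the operator $L_H\tilde K$ is symmetric, so
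$$\langle L_HAe_i,\Gamma e_j\rangle-\langle L_HAe_j,\Gamma e_i\rangle=K_{ij}\operatorname{tr}\big(H(p_i-p_j)\big).$$
Maximizing over symmetric $H$ of operator norm at most one gives
$$2\Delta|K_{ij}|\le\|\Gamma_{ij}\|_F+\|\Gamma_{ji}\|_F,\qquad i\ne j.$$
Squaring and summing yields (5.1). The rest of the proof is unchanged.

For (b), apply (a) to $p_j=x_jx_j^T$. Their differences have trace norm $2\sqrt{1-(x_i\cdot x_j)^2}$. Thus the $x_j^{\otimes m}$ are independent for $m=4(r+1)\ell$. Contracting with a vector orthogonal to no $x_j$ shows that all higher powers are independent too.

Kruskal's theorem [10] states that a three-way decomposition with $k$ terms is minimal and unique if the Kruskal ranks of its three factors sum to at least $2k+2$. (The Kruskal rank is the largest $\kappa$ such that every $\kappa$ of the vectors are independent.) Group the $n$ factors into blocks of sizes $m$, $n-m-1$ and $1$. The Kruskal ranks are $k$, $k$ and at least $2$, which proves (b).

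For (c), use Lemma 5.5(i) with $L=1/(20\Delta)$ and $q=\lfloor\log k/\log L\rfloor$. The angle between $p_x$ and $p_{x'}$ equals that between $(1,x/\sqrt q)$ and $(1,x'/\sqrt q)$. These vectors have squared norms at most $2$, so the sine of the angle is at least $|x-x'|/(2\sqrt q)\ge\mathrm{TV}(p_x,p_{x'})$. After normalization, $\mu$ and $\mu'$ give two different separated decompositions of one tensor, at every order $1\le n\le qL/7$. Finally, $qL\sim(r+1)\ell$. $\square$

### 5.4 Theorem 4.1

An approximate dependence gives no control of dimensions. We therefore replace $h(m)$ by a regularized log-determinant, and let the length of the document vary continuously.

Assume $\|a\|_1=1$, and let $S$ carry the signs of the $a_j$. Put
$$\eta=\Big\|\sum_ja_jp_j^{\otimes n}\Big\|_1,\qquad T=2\Lambda+\frac{16\Lambda^2}{n\Delta^2}.$$
The assumption on $n$ gives $8T\le2n/3+2n/9\le n$. We suppose that $\eta\le e^{-4T}$ and derive a contradiction.

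**Step 1: Gram matrices.** For a string $z$ of words, let $p_j(z)$ be its probability under topic $j$. Put
$$Q(z)=\sum_jp_j(z),\qquad u_z=\big(\sqrt{|a_j|}\,p_j(z)\big)_{j\le k},$$
and define
$$G_m=\sum_{z\in[d]^m}\frac{u_zu_z^T}{Q(z)},\qquad \tilde G_m=\bigoplus_y\sum_{z\in[d]^m}\frac{(D_yu_z)(D_yu_z)^T}{Q(zy)}.$$
Whenever a denominator vanishes, so does its numerator. The matrix $G_m$ and every block of $\tilde G_m$ have trace at most one. Moreover,
$$A^T\tilde G_mA=G_{m+1},\qquad AG_mA^T\preceq\tilde G_m.\tag{5.5}$$
The identity follows from $D_y^2u_z=u_{zy}$. For the inequality, let $g=(g_y)_y$. Since $Q(z)=\sum_yQ(zy)$, Cauchy–Schwarz gives
$$\frac{\langle u_z,A^Tg\rangle^2}{Q(z)}=\frac{\big(\sum_y\langle D_yu_z,g_y\rangle\big)^2}{Q(z)}\le\sum_y\frac{\langle D_yu_z,g_y\rangle^2}{Q(zy)}.$$

Let $G(s)$ and $\tilde G(s)$ be the averages of $G_m$ and $\tilde G_m$ when $m$ is Poisson with mean $s$. By (5.5),
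$$G'(s)=A^T\tilde G(s)A-G(s),\qquad AG(s)A^T\preceq\tilde G(s).\tag{5.6}$$
The unit vector $v=(\sqrt{|a_j|})_j$ satisfies $\sum_z\langle v,u_z\rangle=1$, while $\sum_zQ(z)=k$. Hence $v^TG_mv\ge1/k$, and the largest eigenvalue of $G(s)$ lies in $[1/k,1]$.

Next, $\langle u_z,Su_{z'}\rangle=\sum_ja_jp_j(zz')$ is at most $Q(z)Q(z')$ in absolute value. Therefore
$$\operatorname{tr}(SG_mSG_{m'})=\sum_{z,z'}\frac{\langle u_z,Su_{z'}\rangle^2}{Q(z)Q(z')}\le\Big\|\sum_ja_jp_j^{\otimes(m+m')}\Big\|_1.$$
The right side is always at most $1$, and it is at most $\eta$ when $m+m'\le n$. A Poisson variable with mean at most $n/4$ exceeds $n$ with probability at most $e^{-n+(e-1)n/4}\le e^{-n/2}$. Thus
$$\operatorname{tr}(SG(s)SG(s))\le\eta+e^{-n/2}\le2e^{-4T},\qquad0\le s\le n/8.\tag{5.7}$$

**Step 2: a differential inequality.** For $0\le s\le n/8$ and $T\le\tau\le2T$, put
$$U=I+e^\tau G(s),\qquad\tilde U=I+e^\tau\tilde G(s),$$
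$$K=\log U,\qquad\tilde K=\log\tilde U,\qquad\Phi(s,\tau)=\operatorname{tr}K.$$
The operator $\tilde K$ is admissible. Since $A$ is an isometry, (5.6) gives
$$A^T\tilde UA=U+\partial_sU,\qquad A^T\tilde U^{-1}A\preceq A^T(I+e^\tau AGA^T)^{-1}A=U^{-1}.$$

Let $(\kappa_\alpha,v_\alpha)$ and $(\tilde\kappa_\beta,\tilde v_\beta)$ be orthonormal eigensystems of $K$ and $\tilde K$, and put $\omega_{\alpha\beta}=\langle\tilde v_\beta,Av_\alpha\rangle^2$. These numbers sum to $k$. Using $x^2\le e^x+e^{-x}-2$, we obtain
$$\begin{aligned}\|AK-\tilde KA\|_F^2&=\sum_{\alpha,\beta}\omega_{\alpha\beta}(\kappa_\alpha-\tilde\kappa_\beta)^2\\&\le\operatorname{tr}(U^{-1}A^T\tilde UA)+\operatorname{tr}(UA^T\tilde U^{-1}A)-2k\\&\le\operatorname{tr}(U^{-1}\partial_sU)=\partial_s\Phi.\end{aligned}$$

Since $0\preceq K\preceq e^\tau G$, the estimate (5.7) gives $\operatorname{tr}(SKSK)\le2$. The largest eigenvalue of $K$ is at least $T-\log k\ge2$, so $\operatorname{tr}K^2\ge4$. Lemma 5.1 therefore yields
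$$\partial_s\Phi\ge\frac{\Delta^2}4\sum_\alpha\kappa_\alpha^2.$$
Direct differentiation gives
$$\partial_\tau\Phi=\sum_\alpha(1-e^{-\kappa_\alpha})\ge\frac12\sum_\alpha\min\{\kappa_\alpha,1\}.$$

**Step 3: growth.** Let $\phi(\theta)=\Phi(\theta n/8,(1+\theta)T)$ for $0\le\theta\le1$. Then
$$\phi'(\theta)\ge\sum_\alpha\Big(\frac{n\Delta^2}{32}\kappa_\alpha^2+\frac T2\min\{\kappa_\alpha,1\}\Big).$$
If $\kappa_\alpha\le1$, the corresponding term is at least $T\kappa_\alpha/2\ge\Lambda\kappa_\alpha$. Otherwise, by the arithmetic–geometric mean inequality, it is at least $\Delta\sqrt{nT}\,\kappa_\alpha/4\ge\Lambda\kappa_\alpha$.

Hence $\phi'\ge\Lambda\phi$, and $\phi(1)\ge7k\,\phi(0)$. But
$$\phi(0)\ge T-\log k\ge T/2,\qquad \phi(1)\le k\log(1+e^{2T})\le3kT.$$
This is a contradiction. $\square$

### 5.5 Theorem 4.2

For (a), let
$$m=\min\{\lfloor n/2\rfloor-1,\ \lceil24\Lambda/\Delta^2\rceil\},$$
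and keep only the first $n'=2m+2$ words of each document. If $C$ is large, then $m\ge24\Lambda/\Delta$, and Theorem 4.1 gives (5.4) with $B=k^{O(1+\gamma)}$. By Lemma 5.4, it is enough to find $\hat\mu$ with
$$\|M_{n'}(\hat\mu)-M_{n'}(\mu)\|_1\le\eta:=\frac{\varepsilon^2}{64dm^2k^2B^4}.$$

Take as candidates the mixtures of at most $k$ topics whose weights and word probabilities are multiples of $1/J$, where $J=\lceil6(k+n'd)/\eta\rceil$. There are $H\le(J+1)^{k(d+1)}$ candidates. By rounding, the document law of one of them is within $\eta/6$ of $M_{n'}(\mu)$ in $\ell^1$.

We use the minimum distance estimate [6, Theorem 6.3]. Among $H$ laws, it selects one whose $\ell^1$ error is at most three times the smallest error, plus four times the largest deviation between empirical and true probabilities over at most $H^2$ fixed events. By Hoeffding's inequality, this deviation is at most $\eta/8$ with probability at least $2/3$ once
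$$N\ge Ckd\log(J+1)/\eta^2.$$
This proves (a).

For (b), the assumptions give $\gamma\le1/\Delta\le k$. Put
$$q=\lfloor\log k/\log\gamma\rfloor\ge1,\qquad L=\frac{2^{-15}q}{n\Delta^2}.$$
Then $q\sim\log k/\log\gamma$ and $L\sim\gamma/\log\gamma$. For $\gamma\ge C$ we have $2\le L\le\gamma/20$ and $q\le\log k$. Hence $20\Delta L\le1$, $L^q\le k$ and $2q\le d$, so Lemma 5.5(ii) applies.

An estimator of accuracy $\Delta/(3k)$ distinguishes $\mu$ from $\mu'$ with probability at least $2/3$. The two laws of $N$ documents must then be at total variation distance at least $1/3$. Consequently
$$N\ge\tfrac29\,2^{qL/7}\ge k^{c\gamma/\log^2\gamma}.\qquad\square$$

## 6. Three regimes

Suppose that $1/k\le\Delta\le1/40$, that $2\log k\le d\le k$, and that the required accuracy is $\Delta/(3k)$. The results distinguish three ranges of document length.

- For $n\le c\log k/(\Delta\log(1/\Delta))$, no number of documents suffices.
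- For $C\log k/\Delta\le n\le c\log k/\Delta^2$, the number required lies between $k^{c\gamma/\log^2\gamma}$ and $k^{C\gamma}$.
- For $n\ge C\log k/\Delta^2$, the documents can be classified, and $k^{O(1)}$ of them suffice.

In the middle range a single document may say almost nothing about which of two neighboring topics produced it, since their document laws can be within $O(\Delta\sqrt n)$ in total variation. The collection of documents nevertheless determines every topic.

## 7. Conclusion

The document length needed to identify a separated mixture is now known up to absolute constants, jointly in the number of topics, the vocabulary size and the separation.

The finite-sample results are less complete in three respects. The exponents in Theorem 4.2 differ by a factor $\log^2\gamma$. We give no explicit sample bound for lengths between $n^*$ and $C\log k/\Delta$. Finally, our estimator is an exhaustive search, and we do not prove that its sample size can be attained in comparable time.
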